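# On the global exponential stability of a projected dynamical system for nonmonotone variational inequalities with correlated Gaussian interactions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projected dynamical system of a variational inequality in $\mathbb R^n$ with operator $F_0(x)-\sigma Wx$. Here $F_0$ is Lipschitz continuous and strongly monotone with modulus $\gamma$, and $W$ is a normalized Gaussian matrix whose entries $W_{ij}$ and $W_{ji}$ have correlation $\tau\in(-1,1)$. Monotonicity and pseudomonotonicity can fail as soon as $\sigma\sqrt{2(1+\tau)}>\gamma$. We prove that, with high probability, the system nevertheless has a globally exponentially stable equilibrium whenever $\sigma(1+\tau)<\gamma$ and the step size is below an explicit bound. The stability constants do not depend on $n$. The data must satisfy a condition on their number of scales, which holds for affine $F_0$ on balls, boxes and rational polyhedra of polynomial size. For every $\tau$, the threshold is optimal over this class of problems.

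**Keywords** Global exponential stability · Projected dynamical system · Nonmonotone variational inequality · Elliptic random matrix

## 1 Introduction

This paper concerns the stability, in the absence of monotonicity, of the projected dynamical system
$$\frac{dx}{dt}=\lambda\{-x+P_\Omega(x-\alpha F(x))\},\qquad \lambda,\alpha>0. \tag{1}$$
Its equilibria are the solutions of the variational inequality defined by $F$ and the closed convex set $\Omega$.

Global exponential stability of (1) is classical for strongly monotone operators [17]. Hu and Wang [12] treated a restricted class of strongly pseudomonotone operators. Ha, Strodiot and Vuong [10] removed that restriction, for step sizes $\alpha<2\gamma/L^2$, and asked what can be said without a monotonicity assumption. Since (1) with $\Omega=\mathbb R^n$ is an arbitrary differential equation, some other structure is needed. Deterministic conditions for related dynamics are studied in [2]. Here, following May [14], we consider large problems with generic interactions:
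$$F(x)=F_0(x)-\sigma Wx. \tag{2}$$
The operator $F_0$ is strongly monotone with modulus $\gamma$ and Lipschitz continuous with modulus $L$. The matrix $W$ is Gaussian, and $W_{ij},W_{ji}$ have correlation $\tau$. In the language of games, $\tau$ interpolates between zero-sum interactions ($\tau=-1$) and potential ones ($\tau=1$).

Two thresholds appear already for $F_0(x)=\gamma x$. For large $n$, the operator is monotone up to $\sigma\sqrt{2(1+\tau)}=\gamma$, whereas the spectrum of the unconstrained linear system reaches the imaginary axis only at $\sigma(1+\tau)=\gamma$ [16,18]. The ratio of the two critical values of $\sigma$ is $\sqrt{2/(1+\tau)}$, which is unbounded as $\tau\to-1$.

For correlated entries, the nonlinear global stability theorems that we know stop at the first threshold; see [1,6] for the Lotka–Volterra flow of the complementarity problem. Counts of equilibria in a related model detect the second threshold [7], but they do not exclude periodic or chaotic trajectories. Message passing theory [9] follows finitely many iterations from a point chosen independently of $W$. Global stability concerns all times and all initial points, including those chosen with knowledge of $W$.

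We make two contributions. The first is an inequality for $W$ (Theorem 1). Roughly, at every point where the graph of $W$ nearly meets a given, sufficiently monotone set, one has $\langle X,WX\rangle\lesssim(1+\tau)\|X\|^2$. The tolerance is independent of the number of columns of $X$, so the inequality applies to whole trajectories.

The second is the global exponential stability of (1) when
$$\sigma(1+\tau)<\gamma,\qquad 0<\alpha<\frac{4\,(\gamma-\sigma(1+\tau))}{(L+10\sigma)^2} \tag{3}$$
(Theorem 2). The probability of failure is exponentially small in $n$, up to a factor that counts the scales on which $P_\Omega$ and $F_0$ look different. This factor is polynomial for standard data and cannot be omitted in general.

The proof borrows several ideas. Obtaining concentration at a point where a free energy touches a test function is due to Mourrat [15]. Combining concentration with Gaussian integration by parts goes back to Ghirlanda and Guerra [8], and the correction term that appears is the Onsager term of [20]. We also use the Kac–Rice formula [3] and regularize determinants as in [4].

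Section 2 contains definitions and auxiliary lemmas. The two theorems are proved in Sect. 3. Section 4 examines their hypotheses through examples, and Sect. 5 concludes.

## 2 Preliminaries

We use the Euclidean inner product and norm for vectors and the Frobenius ones for matrices; $\|\cdot\|_{\rm op}$ is the operator norm. The symbol $\Delta$ denotes the difference of the values of a quantity at two points. Positive constants $c,C$ may change from line to line and never depend on $n$.

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, with metric projection $P_\Omega$. Problem VI$(F,\Omega)$ asks for $x^*\in\Omega$ such that $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$. It is solvable when $F$ is continuous and $\Omega$ is compact [13].

**Definition 1** The operator $F$ is strongly monotone with modulus $\gamma>0$ if $\langle\Delta F,\Delta x\rangle\ge\gamma\|\Delta x\|^2$. It is pseudomonotone on $\Omega$ if, for $x,y\in\Omega$, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. An equilibrium $x^*$ of (1) is globally exponentially stable with constants $\mu,\eta>0$ if every trajectory in $\mathbb R^n$ satisfies
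$$\|x(t)-x^*\|\le\mu e^{-\eta\lambda t}\|x(0)-x^*\|\qquad\forall t\ge0. \tag{4}$$

Throughout, $\Omega$ and $F_0:\mathbb R^n\to\mathbb R^n$ are deterministic, and $F_0$ is strongly monotone with modulus $\gamma$ and Lipschitz continuous with modulus $L$.

**Lemma 1**

(a) *For each $y$, problem* VI$(F_0-y,\Omega)$ *has a unique solution $S(y)$, and $\langle\Delta S,\Delta y\rangle\ge\gamma\|\Delta S\|^2$.*

(b) *The map $V(x,y)=-x+P_\Omega(x-\alpha F_0(x)+\alpha y)$ satisfies, with $w=\Delta F_0-\Delta y$,*
$$\langle\Delta x,\Delta V\rangle\le-\alpha\langle\Delta x,w\rangle+\tfrac14\alpha^2\|w\|^2 .$$

*Proof* Part (a) is standard [13]. Firm nonexpansiveness of $P_\Omega$ gives $\langle\Delta V+\alpha w,\Delta x+\Delta V\rangle\le0$. Part (b) follows because $-\|\Delta V\|^2-\alpha\langle w,\Delta V\rangle\le\alpha^2\|w\|^2/4$. □

**Definition 2** Let $|\tau|<1$. An elliptic matrix is a centered Gaussian $n\times n$ matrix $W$ with
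$$\mathbb E\,W_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk})/n .$$

One can write $W=aG+a'G^T$, where $G$ has independent $N(0,1/n)$ entries and $|a|+|a'|\le\sqrt2$. Hence $\mathbb P(\|W\|_{\rm op}>\sqrt2(2+t))\le e^{-nt^2/2}$. In particular, $\|W\|_{\rm op}\le3$ with probability at least $1-e^{-cn}$.

**Lemma 2** *Let $d_1,d_2$ be orthonormal vectors, $\kappa\in\mathbb R$ and $\theta\ge0$. Put*
$$\Pi=I-d_1d_1^T,\quad J=\Pi+\sqrt{1-\tau^2}\,d_1d_1^T,\quad W_0=\kappa d_1d_1^T+\theta(d_2d_1^T+\tau d_1d_2^T).$$

(a) *Given $Wd_1=\kappa d_1+\theta d_2$, the matrix $W$ has the law of $\widehat W=W_0+JW\Pi$.*

(b) *Uniformly in $d_1,d_2,\kappa,\theta$ and in the deterministic matrix $A$,*
$$\mathbb E\det(I-\widehat WA)^2\le e^{o(n)}\big(\mathbb E|\det(I-\widehat WA)|\big)^2 .$$

*Proof* (a) The law of $W$ is invariant under orthogonal conjugation, so we may take $d_1$ to be the first basis vector. For $j>1$, the variables $W_{1j}-\tau W_{j1}$ have variance $(1-\tau^2)/n$. They are independent of each other, of the first column and of $\Pi W\Pi$.

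(b) By continuity we may assume that $A$ is invertible. The vector $(A^{-1}-\widehat W)d_1$ is deterministic. Thus the determinant is a deterministic multiple of $\det K$, where $K$ is a Gaussian matrix of order $n-1$ with arbitrary mean, whose covariance operator lies between $(1-|\tau|)I/n$ and $2I/n$. In particular, $K$ has an independent summand with independent $N(0,(1-|\tau|)/n)$ entries.

For $t>0$, the function $\ell_t=\frac12\log\det(K^TK+t^2I)$ is $\sqrt n/(2t)$-Lipschitz in $K$. Gaussian concentration and Jensen's inequality give
$$\mathbb E\det K^2\le\exp(2\mathbb E\ell_t+t^{-2}),\qquad \mathbb E|\det K|\ge\exp\mathbb E\ell_0 .$$
It therefore suffices to show that $\mathbb E(\ell_t-\ell_0)\le Ctn+C\log n$ for $t\le1$.

Let $s_1\le s_2\le\cdots$ be the singular values of $K$, and let $K_j$ be $K$ with its last $j\ge2$ rows deleted. By the negative second moment identity [19], $\operatorname{tr}(K_jK_j^T)^{-1}$ is the sum of the inverse squared distances from each row of $K_j$ to the span of the others. These spans have codimension $j+1$, so the expectation of the sum is at most $Cn^2/(j-1)$. Interlacing gives $js_{2j}^{-2}\le\operatorname{tr}(K_jK_j^T)^{-1}$. Hence $\mathbb Es_i^{-2}\le Cn^2/i^2$ for $i\ge4$, and
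$$\sum_{i\ge4}\mathbb E\log(1+t^2/s_i^2)\le\sum_{i\ge4}\log(1+Ct^2n^2/i^2)\le Ctn .$$
The same identity for $K$ yields $\mathbb P(s_1\le r)\le Cn^2r$. So the first three singular values contribute $O(\log n)$. □

Estimate (4) concerns every distance from $x^*$. The next definition counts how many distances have to be examined separately.

**Definition 3** For a Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$, put $\Phi_{z,r}(v)=(\Phi(z+rv)-\Phi(z))/r$. The scale number $\mathcal N(\Phi,\varepsilon)$ is the least integer $k$ with the following property. For each $z$, the half-line $(0,\infty)$ can be split into at most $k$ classes such that $\sup_{\|v\|\le1}\|\Phi_{z,r}(v)-\Phi_{z,r'}(v)\|\le\varepsilon$ whenever $r,r'$ are in the same class.

Adding an affine map to $\Phi$ does not change this number, which equals one for affine maps.

Consider a polyhedron $\{x:\langle a_j,x\rangle\le b_j,\ 1\le j\le k\}$ with $\|a_j\|=1$. By Hoffman's theorem [11], there is $\mathcal H\ge1$ such that the distance to any cone defined by some of the inequalities $\pm\langle a_j,x\rangle\le0$ is at most $\mathcal H$ times their largest violation. For rational data, $\log\mathcal H$ can be taken polynomial in the encoding length.

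**Lemma 3** *Let $0<\varepsilon<1$.*

(a) *If $\Phi(x)=(\phi_i(x_i))_i$ and each $\phi_i'$ has total variation at most $v_0$, then $\mathcal N(\Phi,\varepsilon)\le1+2nv_0/\varepsilon$. This covers projections onto boxes, bounded or not.*

(b) *If $\Omega$ is a Euclidean ball, then $\mathcal N(P_\Omega,\varepsilon)\le C\varepsilon^{-1}\log(2/\varepsilon)$.*

(c) *If $\Omega$ is a polyhedron as above, then $\mathcal N(P_\Omega,\varepsilon)\le Ck\varepsilon^{-1}\log((k+\mathcal H)/\varepsilon)$.*

*Proof* (a) The $i$th coordinate of $\Phi_{z,r}(v)$ is $\int_0^{v_i}\phi_i'(z_i+rs)\,ds$. Hence the curve $r\mapsto\Phi_{z,r}$ has length at most $2nv_0$ in the uniform norm on the unit ball.

For (b) and (c), write $P=P_\Omega$. On the unit ball, $\|P_{z,r}-P_{z,r'}\|\le2|\log(r/r')|$. So an interval $(\delta a,a/\delta)$ requires $O(\varepsilon^{-1}\log(1/\delta))$ classes.

(b) We may assume that $\Omega$ is the unit ball. Put $a=|\|z\|-1|$ and remove the intervals $(\delta a,a/\delta)$ and $(\delta,1/\delta)$. For the remaining $r$, the map $P_{z,r}$ is within $C\delta$ of one of three maps: zero if $r\ge1/\delta$, the derivative $P'(z)$ if $r\le\delta a$, and the projection onto $\{w:\langle z,w\rangle\le0\}$ if $a/\delta\le r\le\delta$. Take $\delta=c\varepsilon$.

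(c) Put $s_j=b_j-\langle a_j,P(z)\rangle$ and write $z-P(z)=\sum\pi_ja_j$ with $\pi_j\ge0$ and $\pi_js_j=0$. Then $w=P_{z,r}(v)$ minimizes
$$\tfrac12\|w-v\|^2-\sum_j(\pi_j/r)\langle a_j,w\rangle\quad\text{subject to }\langle a_j,w\rangle\le s_j/r .$$
Each term of the objective is nonnegative on the feasible set, and the minimum is at most $1/2$ when $\|v\|\le1$.

Remove the $k$ intervals on which some $(s_j+\pi_j)/r$ lies in $(\delta,1/\delta)$. For any other $r$, define a cone $\mathcal C$ by imposing $\langle a_j,\cdot\rangle\le0$ if $s_j+\pi_j\le\delta r$, and $\langle a_j,\cdot\rangle=0$ if $\pi_j\ge r/\delta$. At most $k+1$ cones occur.

The point $P_{\mathcal C}(v)$ is feasible, with value at most $\frac12\operatorname{dist}(v,\mathcal C)^2+k\delta$. The point $w$ violates the constraints of $\mathcal C$ by at most $\delta$, so its value is at least $\frac12\operatorname{dist}(v,\mathcal C)^2-\mathcal H\delta$. Strong convexity gives $\|w-P_{\mathcal C}(v)\|^2\le2(k+\mathcal H)\delta$. Take $\delta=\varepsilon^2/(8(k+\mathcal H))$. □

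## 3 Global exponential stability

We begin with the inequality for $W$. In its main application, $X$ lists the states of a trajectory, $Y$ lists the inputs, and an extra first column carries the initial point. It is essential that $\rho$ below does not depend on $T$.

**Theorem 1** *Let $|\tau|<1$, $\beta\ge0$, $M\ge1$, $0<\varepsilon<1$, and put $\gamma'=1+\tau+4\beta+\varepsilon$. There are $\rho,c>0$, depending only on these numbers, such that the following holds for every $T\ge1$ and all $n\ge n_0(\tau,\beta,M,\varepsilon,T)$.*

*Let $D\in\mathbb R^{n\times2}$ be deterministic with orthonormal columns. Let $\mathcal S$ be a deterministic compact set of pairs $(X,Y)$ of $n\times T$ matrices with $\|X\|\le1$ and $\|Y\|\le M$, any two of which satisfy*
$$\langle\Delta X,\Delta Y\rangle+\beta\|\Delta Y\|^2\ge\gamma'\|\Delta X\|^2-n^{-1/2}. \tag{5}$$
*Call $(X,Y)\in\mathcal S$ a near solution if $Y-WX$ vanishes outside its first column and has norm at most $\rho$. With probability at least $1-e^{-cn}$, for every near solution there is $B\in\mathbb R^{T\times T}$ such that $U=Y-XB$ satisfies*
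$$\|D^TU\|\le\varepsilon,\qquad \langle X,Y\rangle+\frac{1+\tau}2\|U-X\|^2\le\gamma'\|X\|^2+\varepsilon. \tag{6}$$

*Proof* **Step 1: constants and reduction.** Put $\varepsilon'=\varepsilon/30$ and $A=(\gamma'+M)/\varepsilon^2$. Choose $\delta\in(0,1/2)$ and $C_0\ge3$ such that
$$(1+\tau+4\beta)(1+\delta)^2+2\delta\le\gamma'-\tfrac\varepsilon2,\qquad \tfrac\varepsilon2t^2>\gamma'+9A+4+12t\quad\forall t\ge\sqrt{C_0}. \tag{7}$$
Set
$$s_*=\frac{\delta}{(2C_0+3)^2},\quad s_1=\frac{\varepsilon'^2s_*}{8C_0},\quad \omega=\min\Big\{s_*,\frac{\varepsilon'^2}8\Big\},\quad c_1=\frac{s_1\varepsilon'^2}8,\quad \rho=\min\Big\{\delta^2\omega,\frac{c_1}2\Big\}.$$
For $s,u\ge0$, define the test function
$$\varphi(s,u)=C_0\int_0^s\frac{u+t/s_*}{1+u+t/s_*}\,dt+\frac\omega2(s+u).$$
It satisfies $\varphi(s_1,0)\le c_1$ and $\varphi\ge2s+\omega u/2-C$. Its partial derivatives satisfy
$$C_0\min\{1,u\}+\omega\le2\varphi_s\le2C_0+1,\qquad 0<2\varphi_u\le\frac{\delta}{2C_0+3}. \tag{8}$$

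Call a point of $\mathcal S$ forbidden if $\|X\|\ge\varepsilon'$ and, for all $B$ and $U=Y-XB$,
$$\langle X,Y\rangle+\frac{1+\tau}2\|U-X\|^2+A\|D^TU\|^2\ge\gamma'\|X\|^2. \tag{9}$$
A point with $\|X\|\ge\varepsilon'$ that is not forbidden satisfies (6). If $\|W\|_{\rm op}\le3$, a near solution with $\|X\|<\varepsilon'$ has $\|Y\|\le4\varepsilon'$ and satisfies (6) with $B=0$. We may therefore assume that $\mathcal S$ is nonempty and consists of forbidden points, and show that near solutions are unlikely to exist.

Let $\Lambda=\frac\rho2\operatorname{diag}(1,1/T,\dots,1/T)\in\mathbb R^{T\times T}$, so that $\operatorname{tr}\Lambda\le\rho$. Take a net $\mathcal S_0\subset\mathcal S$ of mesh $\rho/(10\sqrt T)$ with at most $e^{C_1n}$ points, where $C_1=C_1(T,\rho,M)$. If $\|W\|_{\rm op}\le3$ and a near solution exists, then the event
$$\mathcal E=\big\{\|(Y-WX)\Lambda^{-1/2}\|^2\le4\rho\ \text{ for some }(X,Y)\in\mathcal S_0\big\}$$
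occurs. We shall prove that $\mathbb P(\mathcal E)\le e^{-c_1n}$ for large $n$.

Fix $b>1$ and $s_0\in(0,s_1)$, to be chosen in Step 5. Below, $C$ may depend on all the fixed constants, and $o(1)$ refers to $n\to\infty$, uniformly in $\mathcal S$ and $D$.

**Step 2: a free energy and a contact point.** Let $G=(G_1,G_2,G_3)\in\mathbb R^{n\times3T}$ have independent $N(0,1/n)$ entries and be independent of $W$. Put $\widehat G=(G,D)$. For $\Gamma\in\mathbb R^{(3T+2)\times3T}$, write $(\Xi,\Xi',N)=\widehat G\Gamma$ and define
$$H=\langle\Xi,X\rangle+\langle\Xi',Y\rangle-\tfrac12\|(Y-WX-N)\Lambda^{-1/2}\|^2,$$
$$Z=\sum_{(X,Y)\in\mathcal S_0}e^{bnH},\qquad f(\Gamma)=\frac1n\log\mathbb EZ^{1/b}.$$
A bar denotes the average over $\mathcal S_0$ with weights $e^{bnH}/Z$, and $\mathbb E^*a=\mathbb E(Z^{1/b}\bar a)/\mathbb EZ^{1/b}$. For random matrices $a,a'$ with $n$ rows, put
$$[a,a']=\mathbb E^*a^Ta'+(b-1)\,\mathbb E^*(a-\bar a)^T(a'-\bar a'),\qquad |a|^2=\operatorname{tr}[a,a]. \tag{10}$$
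This bracket is bilinear, $[a,a]$ is positive semidefinite, and $|a|^2\ge\mathbb E^*\|a\|^2$.

Let $p=(Y-WX-N)\Lambda^{-1}$ and $v=(X,Y,p)$. The gradients of $H$ in $(\Xi,\Xi',N)$ and in $W$ are $v$ and $pX^T$, respectively. Hence $\nabla f=[\widehat G,v]$. Along any line in the variable $\Gamma$,
$$f''=\mathbb E^*H''+n\operatorname{Var}^*(H')+n(b-1)\mathbb E^*(H'-\overline{H'})^2. \tag{11}$$

Let $\Gamma(s,\Sigma,\nu)$ be the matrix for which
$$\Xi=\sqrt s\,G_1,\qquad\Xi'=\sqrt{s_0}\,G_2,\qquad N=G_3\Sigma^{1/2}+D\nu ,$$
and put $u=\operatorname{tr}\Sigma+\|\nu\|^2$. We maximize
$$f\big(\Gamma(s,\Sigma,\nu)+\Gamma'\big)-\varphi(s,u)-\sqrt n\,\|\Gamma'\|^2 \tag{12}$$
over $s\ge s_0$, symmetric $\Sigma\succeq s_0I$, and arbitrary $\nu,\Gamma'$.

With $t=\sqrt s+M\sqrt{s_0}+(1+M)\|\Gamma'\|$, we have $H\le t(\|G\|+1)$. Gaussian concentration gives
$$f\le C_1/b+t(\sqrt{3T}+1)+t^2/2. \tag{13}$$
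So (12) is at most $C-s/2-\omega u/2-(\sqrt n-C)\|\Gamma'\|^2$. By Jensen's inequality, $f\ge-C$ on bounded sets. Thus the maximum is attained, at a point where $s,u\le C$ and $\Gamma'=o(1)$. Steps 3 and 4 take place at this point.

Under $\mathbb E^*$, the law of $(W,G)$ has density at most $e^{Cn(1+\|G\|)}$ with respect to the original law. Since $\|W\|_{\rm op}$ and $\|G\|$ have tails $e^{-cnt^2}$ for large $t$, each of their moments under $\mathbb E^*$ is bounded. The same then holds for $\|p\|$. Maximality in $\Gamma'$ gives $\nabla^2f\preceq2\sqrt n\,I$. By (11),
$$\text{every entry of }\widehat G^Tv\text{ has variance }O(n^{-1/2})\text{ under }\mathbb E^*. \tag{14}$$

**Step 3: integration by parts.** Define the deterministic, bounded $T\times T$ matrices
$$Q=[X,X],\qquad m=[p,X],\qquad \Theta=[p,p]-\Lambda^{-1},\qquad R=Q+\Lambda,$$
and put $q=|X|$. The first $3T$ rows of $\Gamma$ form the matrix $\Gamma_G=\operatorname{diag}(\sqrt sI,\sqrt{s_0}I,\Sigma^{1/2})+o(1)$, which has a bounded inverse.

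Suppose that $a=a_0+NB$, where $a_0$ is a function of $(X,Y,W)$ and $B$ is deterministic. Gaussian integration by parts in $G$ gives
$$[G,a]=\Gamma_G\begin{pmatrix}[X,a]\\ [Y,a]\\ [p,a]+B\end{pmatrix},\qquad [G,G]=I+\Gamma_G[v,G]. \tag{15}$$
In particular, $[G_1,X]=\sqrt s\,Q+o(1)$ and $[G_3,p]=\Sigma^{1/2}\Theta+o(1)$. The gradients of $f$ in $s$, $\Sigma$ and $\nu$ are therefore $q^2/2+o(1)$, $\Theta/2+o(1)$ and $[D,p]$. Maximality yields
$$\Theta\preceq(2\varphi_u+o(1))I,\qquad[D,p]=2\varphi_u\nu,\qquad q^2=2\varphi_s+o(1)\ \text{ if }s>s_0. \tag{16}$$

Next we integrate by parts in $W$. With $K_0=b\,pX^T-(b-1)\overline{pX^T}$, we get
$$[\widehat G,WX]=\mathbb E^*\widehat G^T(K_0+\tau K_0^T)X .$$
By (14), the factors $\widehat G^Tp$ and $\widehat G^TX$ can be replaced by their means, both inside and outside the bar. Thus
$$[\widehat G,WX]=[\widehat G,p]\,Q+\tau[\widehat G,X]\,m+o(1).$$
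Put
$$Y'=Y-N,\qquad U'=Y'-\tau Xm,\qquad K=WX-pQ-\tau Xm=U'-pR .$$
We have shown that $[\widehat G,K]=o(1)$, and hence $[N,K]=o(1)$. Apply (15) to $a=K$, for which $B=\Lambda^{-1}Q$, and invert $\Gamma_G$. This gives
$$[X,K]=o(1),\qquad[Y,K]=o(1),\qquad[p,K]=-\Lambda^{-1}Q+o(1).$$
Consequently $[U',K]=o(1)$ and $[p,U']=I+\Theta R+o(1)$. We obtain the two identities
$$[X,U']=m^TR+o(1),\qquad[U',U']=R+R\Theta R+o(1). \tag{17}$$

**Step 4: for large $n$, the maximum has $s=s_0$.** Suppose that $s>s_0$. We omit additive $o(1)$ terms in this step. They are harmless because all the brackets are bounded, while $u$ and $q$ are bounded away from zero.

By (8) and (16), we have $\rho\le\delta^2q^2$, $\operatorname{tr}R\le2C_0+3$ and $R\Theta R\preceq\delta R$. So (17) gives
$$[U',U']\preceq(1+\delta)R,\qquad|U'|\le(1+\delta)q .$$
By the Cauchy–Schwarz inequality,
$$\operatorname{tr}(m^TRm)=\operatorname{tr}[X,U'm]\le q\sqrt{(1+\delta)\operatorname{tr}(m^TRm)} ,$$
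so that $\operatorname{tr}(m^TRm)\le(1+\delta)q^2$. It follows that
$$|Xm|\le(1+\delta)q,\qquad|Y'|\le2(1+\delta)q,\qquad|\operatorname{tr}(m^T\Lambda)|\le2\delta q^2 .$$
Moreover, $\operatorname{tr}[X,Xm]=\operatorname{tr}(m^TQ)=\operatorname{tr}[X,U']-\operatorname{tr}(m^T\Lambda)$. This identity produces the factor $1+\tau$. Indeed, with (7) it gives
$$
\begin{aligned}
\operatorname{tr}[X,Y']+\frac{1+\tau}2|U'-X|^2+\beta|Y'|^2
&=\frac{1+\tau}2\big(q^2+|U'|^2\big)-\tau\operatorname{tr}(m^T\Lambda)+\beta|Y'|^2\\
&\le(\gamma'-\varepsilon/2)\,q^2 .
\end{aligned}\tag{18}
$$

On the other hand, average (5) over two independent points of $\mathcal S_0$, drawn with the weights $e^{bnH}/Z$. Since $Y'-\overline{Y'}=Y-\bar Y$, the covariance terms of (10) contribute at least $\gamma'(q^2-\mathbb E^*\|X\|^2)$ to the left side of (18). Therefore
$$\frac\varepsilon2q^2\le\mathbb E^*\Big(\gamma'\|X\|^2-\langle X,Y'\rangle-\frac{1+\tau}2\|U'-X\|^2\Big). \tag{19}$$
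The right side is at most $\gamma'+3q$. By (7), $q^2\le C_0$.

If $u\le1$, this bound can be improved. From (15) and (16), $[G_3,G_3]=I+\Sigma^{1/2}\Theta\Sigma^{1/2}\preceq2I$, whence $|N|\le2\sqrt u$. Let $U=Y-\tau Xm=U'+N$. By (14), the variance of $D^TU$ vanishes in the limit. Its mean is $[D,p]R+[D,N]$, of norm at most $3\sqrt u$. Applying (9) with $B=\tau m$ in (19), we find
$$\frac\varepsilon2q^2\le9Au+q|N|+2|U'-X||N|+|N|^2\le(9A+4)u+12q\sqrt u .$$
By (7), $q^2\le C_0u$.

In both cases $q^2\le C_0\min\{1,u\}+o(1)$. For large $n$ this contradicts (8) and (16).

**Step 5: conclusion.** By Step 4 and (13), the maximum of (12) is at most $C_1/b+C\sqrt{s_0}+o(1)$, where now $C$ depends only on $T$ and $M$. Evaluating (12) at $\Gamma_1=\Gamma(s_1,s_0I,0)$ and $\Gamma'=0$ gives
$$f(\Gamma_1)\le c_1+Ts_0+C_1/b+C\sqrt{s_0}+o(1).$$
For a lower bound, restrict the expectation to $\mathcal E$ and keep one term of $Z$, at a point witnessing $\mathcal E$ that is selected as a function of $W$. Integration in $G_1$ gives the factor $e^{ns_1\|X\|^2/2}\ge e^{4c_1n}$. Applying Jensen's inequality in $G_2,G_3$, we get
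$$f(\Gamma_1)\ge\frac1n\log\mathbb P(\mathcal E)+4c_1-2\rho-\frac{s_0}2\operatorname{tr}\Lambda^{-1}.$$
Recall that $2\rho\le c_1$. Choosing $b$ large, $s_0$ small and then $n$ large, we obtain $\mathbb P(\mathcal E)\le e^{-c_1n}$. □

We can now state the main result.

**Theorem 2** *Let $|\tau|<1$, $0<\gamma\le L$, $\sigma>0$ and $\alpha$ satisfy (3). There are positive constants $\mu,\eta,\varepsilon_0,c,C$, depending only on these five numbers, with the following property.*

*Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. Let $F_0$ be strongly monotone with modulus $\gamma$ and Lipschitz continuous with modulus $L$ on $\mathbb R^n$. Let $F$ be given by (2), with $W$ elliptic. Then, with probability at least*
$$1-C\,\mathcal N(P_\Omega,\varepsilon_0)\,\mathcal N(F_0,\varepsilon_0)\,e^{-cn},$$
*problem* VI$(F,\Omega)$ *has a unique solution $x^*$, and all trajectories of (1) satisfy (4).*

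*Proof* We may assume that $n$ is large and, after rescaling $F$, $\alpha$ and time, that $\sigma=\lambda=1$. Then (1) reads $\dot x=V(x,Wx)$, with $V$ as in Lemma 1. Write $\mathcal N$ for the product of the two scale numbers.

**Step 1: a dissipation inequality.** Put $\beta_0=\alpha(L+10)/40$ and $\gamma_0=\gamma-\alpha L(L+10)/4$. Lemma 1(b) and the bound $\|w\|^2\le(L+10)(L\|\Delta x\|^2+\|\Delta y\|^2/10)$ give
$$\alpha^{-1}\langle\Delta x,\Delta V\rangle\le\langle\Delta x,\Delta y\rangle+\beta_0\|\Delta y\|^2-\gamma_0\|\Delta x\|^2 .$$
Condition (3) says that $\gamma_0>1+\tau+100\beta_0$. Choose $\beta>\beta_0$ and $\varepsilon\in(0,1)$ with
$$\gamma_1:=1+\tau+100\beta+6\varepsilon<\gamma_0 .$$
Since $\|\Delta V\|\le(2+\alpha L)\|\Delta x\|+\alpha\|\Delta y\|$, all sufficiently small $h>0$ satisfy
$$\frac{\|\Delta x+h\Delta V\|^2-\|\Delta x\|^2}{2\alpha h}\le\langle\Delta x,\Delta y\rangle+\beta\|\Delta y\|^2-\gamma_1\|\Delta x\|^2. \tag{20}$$

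Call a pair $(x,y)$ admissible if $x\ne0$, $\|y\|\le3\|x\|$ and
$$\langle x,y\rangle+\frac{1+\tau}2\operatorname{dist}(y,\mathbb Rx)^2\le(1+\tau+\varepsilon)\|x\|^2 .$$

**Step 2: a prescribed equilibrium, at one scale.** In the notation of Lemma 2, suppose that $(d_1,\kappa d_1+\theta d_2)$ is admissible. Let $(x^*,y^*)$ be a nonnegative multiple of this pair such that $x^*=S(y^*)$. Then $x^*$ is an equilibrium of $\dot x=V(x,\widehat Wx)$. We work on the event $\|W\|_{\rm op}\le3$. There $\|\widehat W\|_{\rm op}\le8$, because $\|W_0\|_{\rm op}\le5$.

Fix $r>0$. The substitution $x=x^*+r\xi$ gives
$$\dot\xi=V_r(\xi,\widehat W\xi),\qquad V_r(\xi,y)=V(x^*+r\xi,y^*+ry)/r. \tag{21}$$
The map $V_r$ satisfies (20) and vanishes at $(0,0)$. The vector field in (21) has Lipschitz modulus $C_2=2+\alpha(L+8)$.

Take $\rho<1$ from Theorem 1, with the above $\beta,\varepsilon$ and $M=14/\sqrt{1-\tau^2}$. Put
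$$\rho'=\rho\sqrt{2\alpha\beta(1-\tau^2)},\qquad t_0=64/\rho'^2 .$$
Choose $h=t_0/k$, with $k$ an integer, so small that (20) holds and that Euler's method for (21) has error at most $\|\xi(0)\|/8$ on $[0,t_0]$. This choice is independent of $n$ and $r$. It is not circular, because $\rho$ does not depend on $T=k+1$.

For arbitrary $\xi_0$ and inputs $y_j$, let $\xi_{j+1}=\xi_j+hV_r(\xi_j,y_j)$, and form
$$X=(0,\sqrt h\,\xi_0,\dots,\sqrt h\,\xi_{k-1}),\qquad Y=(\xi_0/\sqrt{2\alpha\beta},\sqrt h\,y_0,\dots,\sqrt h\,y_{k-1}).$$
Summing (20), we see that any two such pairs satisfy
$$\langle\Delta X,\Delta Y\rangle+\beta\|\Delta Y\|^2\ge\gamma_1\|\Delta X\|^2. \tag{22}$$
Keep only the pairs with $\|X\|=1$ and $\|Y\|\le9$. Comparison with the zero pair in (22) gives
$$\langle X,Y\rangle\ge\gamma_1-81\beta\ge\gamma'+5\varepsilon. \tag{23}$$

Let $D=(d_1,d_2)$. Cover the retained pairs by $O(n^{4T})$ compact subsets, on each of which $D^TX$ and $D^TY$ vary by at most $1/n$. Put
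$$\widetilde X=\Pi X,\qquad\widetilde Y=J^{-1}(Y-W_0X).$$
Within a subset, $\Delta\widetilde X=\Delta X+O(1/n)$ and $\Delta\widetilde Y=\Delta Y+O(1/n)$. Thus (22) implies (5) for the pairs $(\widetilde X,\widetilde Y)$. With probability at least $1-e^{-cn}$, the conclusion of Theorem 1 holds for all the subsets.

On this event, suppose that an Euler trajectory with $y_j=\widehat W\xi_j$ and $\|\xi_0\|\le\rho'$ has $\|X\|=1$. Then $\|Y\|\le9$, and $(\widetilde X,\widetilde Y)$ is a near solution, since $\widetilde Y-W\widetilde X=J^{-1}(Y-\widehat WX)$. Put $a_i=\|d_i^TX\|$. As $d_1^T\widetilde X=0$ and $d_2^T\widetilde X=d_2^TX$, the inequalities (6) give
$$\|d_1^T\widetilde Y\|\le\varepsilon,\qquad\langle\widetilde X,\widetilde Y\rangle\le\gamma'(1-a_1^2)-\frac{1+\tau}2a_2^2+3\varepsilon .$$
Using $Y=W_0X+J\widetilde Y$ and admissibility, we find
$$
\begin{aligned}
\langle X,Y\rangle&\le\kappa a_1^2+(1+\tau)\big(\theta a_1a_2-a_2^2/2\big)+\gamma'(1-a_1^2)+4\varepsilon\\
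&\le\Big(\kappa+\frac{1+\tau}2\theta^2\Big)a_1^2+\gamma'(1-a_1^2)+4\varepsilon\le\gamma'+4\varepsilon .
\end{aligned}
$$
This contradicts (23).

By continuity in $\xi_0$, every Euler trajectory with $\|\xi_0\|\le\rho'$ therefore has $h\sum_{j<k}\|\xi_j\|^2<1$. In particular, $\|\xi_j\|\le\rho'/8$ for some $j$. Since $r$ was arbitrary, we have proved the following for each fixed radius $R$. With probability at least $1-e^{-cn}$, every trajectory of $\dot x=V(x,\widehat Wx)$ that starts within distance $R$ of $x^*$ comes within distance $R/4$ by time $t_0$.

**Step 3: all scales.** With $z=x^*-\alpha F_0(x^*)+\alpha y^*$, we have
$$V_r(\xi,y)=-\xi+(P_\Omega)_{z,r}\big(\xi-\alpha(F_0)_{x^*,r}(\xi)+\alpha y\big).$$
So $(0,\infty)$ splits into at most $\mathcal N$ classes within which the vector fields (21) differ by at most $(1+\alpha)\varepsilon_0$ on the ball $\|\xi\|\le1/C_2$.

Trajectories with $\|\xi(0)\|\le\varrho:=e^{-C_2t_0}/C_2$ stay in that ball until time $t_0$. Choose $\varepsilon_0$ such that $(1+\alpha)\varepsilon_0t_0e^{C_2t_0}\le\varrho/4$. Apply Step 2 with $R=\varrho r$ for one $r$ in each class, and use Gronwall's inequality for the other members. With probability at least $1-\mathcal Ne^{-cn}$, every trajectory then halves its distance to $x^*$ within time $t_0$. By iteration,
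$$\mathbb P\big((4)\text{ fails for }\widehat W\text{ and }x^*\big)\le\mathcal Ne^{-cn},\qquad\mu=2e^{C_2t_0},\quad\eta=\frac{\log2}{t_0}. \tag{24}$$

Note that (4) implies uniqueness of the equilibrium. If $S(0)=0$, take $x^*=y^*=0$ and condition on $Wd_1$ for a fixed unit vector $d_1$. The pair $(d_1,Wd_1)$ is admissible with probability at least $1-e^{-cn}$, so (24) proves the theorem. From now on, let $r_0=\|S(0)\|>0$.

**Step 4: existence of an admissible equilibrium.** Choose $K>1$ with $\gamma(K-1)^2-3K>(1+\tau+\varepsilon)K^2$, and put $R=Kr_0$. Let $S_R$ be the solution map of Lemma 1(a) for the compact set $\Omega_R=\{x\in\Omega:\|x\|\le R\}$. Then $S_R(0)=S(0)$.

Let $x$ solve VI$(F,\Omega_R)$ and put $y=Wx$, so that $x=S_R(y)$. If $\|W\|_{\rm op}\le3$, then $\|x\|\ge r_0/(1+3/\gamma)$, because $S_R$ is $1/\gamma$-Lipschitz. Apply Theorem 1 to the set $\{(S_R(y),y)/R:\|y\|\le3R\}$, with $T=1$, $\beta=0$, $M=3$, and with $\varepsilon/(1+K^2(1+3/\gamma)^2)$ in place of $\varepsilon$. It shows that $(x,y)$ is admissible with probability at least $1-e^{-cn}$.

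By Lemma 1(a), $\langle x,y\rangle\ge\gamma(\|x\|-r_0)^2-3r_0\|x\|$. Admissibility and the choice of $K$ now exclude $\|x\|=R$. Hence $x$ solves VI$(F,\Omega)$ and $x=S(y)$.

**Step 5: removing the conditioning.** Let $\mathcal D$ be the set of $y$ for which $(S(y),y)$ is admissible. Call $y\in\mathcal D$ a root if $y=WS(y)$. Let $\phi(y)$ be the density of $WS(y)$ at $y$, let $\mathbb E_y$ denote expectation given $WS(y)=y$, and put $\mathcal J=|\det(I-WS'(y))|$. For Borel functions $\chi\ge0$, the Kac–Rice formula reads
$$\mathbb E\sum_{\text{roots }y}\chi(y,W)=\int_{\mathcal D}\phi(y)\,\mathbb E_y\big(\mathcal J\chi(y,W)\big)\,dy. \tag{25}$$
It holds although $S$ is only Lipschitz. To see this, partition $\mathcal D$ into sets on which a given coordinate $S_j$ is nonzero, and fix all columns $W_l$ of $W$ with $l\ne j$. The root equation becomes
$$W_j=\Big(y-\sum_{l\ne j}S_l(y)W_l\Big)\Big/S_j(y).$$
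The right side is locally Lipschitz in $y$, with absolute Jacobian $\mathcal J/|S_j|^n$. Since $W$ has a density, the area formula gives (25).

Call $y$ good if (4) holds with $x^*=S(y)$, and bad otherwise. There is at most one good root. By (24), Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E_y(\mathcal J\mathbf 1_{\rm bad})\le\zeta\,\mathbb E_y\mathcal J,\qquad\zeta=e^{o(n)}(\mathcal Ne^{-cn})^{1/2},$$
uniformly on $\mathcal D$. We may assume that $\zeta\le1/2$, since otherwise the asserted probability bound is trivial. Then $\mathbb E_y(\mathcal J\mathbf 1_{\rm bad})\le2\zeta\,\mathbb E_y(\mathcal J\mathbf 1_{\rm good})$. Two applications of (25) give
$$\mathbb E\,\#\{\text{bad roots}\}\le2\zeta\,\mathbb E\,\#\{\text{good roots}\}\le2\zeta .$$
By Step 4, a good root therefore exists with probability at least $1-e^{-cn}-2\zeta$. □

Combining Theorem 2 with Lemma 3 gives the following result.

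**Corollary 1** *Fix $\tau,\gamma,L,\sigma,\alpha$ as in Theorem 2. Let $F_0$ have moduli $\gamma,L$ and be affine, or an affine map plus a map as in Lemma 3(a) with $v_0$ bounded. Let $\Omega$ be a ball, a box, or a polyhedron with $k\log(2\mathcal H)=e^{o(n)}$. Then, for large $n$ and with probability at least $1-e^{-cn}$, problem* VI$(F,\Omega)$ *has a unique solution, which is globally exponentially stable for (1) with constants independent of $n$.*

*Remark 1* On the event of Theorem 2, intersected with $\{\|W\|_{\rm op}\le3\}$, the relaxed projection method
$$x_{j+1}=(1-h)x_j+hP_\Omega(x_j-\alpha F(x_j))$$
converges linearly from every initial point, for a small $h$ independent of $n$. Indeed, take $\lambda=1$ and $t_1$ with $\mu e^{-\eta t_1}\le1/4$. The Euler error on $[0,t_1+1]$ is at most $Ch\|x_0-x^*\|$, so every $\lceil t_1/h\rceil$ iterations at least halve the distance to $x^*$.

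## 4 Examples

The first example shows that Theorem 2 covers problems outside the pseudomonotone theory.

*Example 1* Let $F_0(x)=\gamma x+a$ with $a\in\mathbb R^n$, and let $\Omega$ be as in Corollary 1, with nonempty interior. For $\Omega=\mathbb R^n_+$ this is a linear complementarity problem. Suppose that
$$\frac{\gamma}{\sqrt{2(1+\tau)}}<\sigma<\frac{\gamma}{1+\tau}.$$
The eigenvalues of $(W+W^T)/2$ follow the semicircle law of radius $\sqrt{2(1+\tau)}$. With probability tending to one, the quadratic form of $\gamma I-\sigma W$ is therefore negative definite on a subspace whose dimension is proportional to $n$.

At an interior point $x$ of $\Omega$, choose a small $d\ne0$ in this subspace with $\langle F(x),d\rangle=0$. Then $\langle F(x+d),d\rangle<0$. Thus $F$ is not pseudomonotone on any nonempty open subset of $\Omega$, and the results of [10,12,17] do not apply. Corollary 1 gives global exponential stability for every $\alpha$ satisfying (3).

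For instance, when $\gamma=1$ and $\tau=-0.98$, pseudomonotonicity is lost for $\sigma>5$, while the corollary covers all $\sigma<50$.

The second example shows that the threshold is optimal for every $\tau$.

*Example 2* Let $F_0(x)=\gamma x$, let $0$ be an interior point of $\Omega$, and let $\sigma(1+\tau)>\gamma$. Near the equilibrium $0$, system (1) is $\dot x=-\lambda\alpha(\gamma I-\sigma W)x$. By the elliptic law [16], the empirical eigenvalue distribution of $W$ converges to the uniform law on the ellipse with real semiaxis $1+\tau$ and imaginary semiaxis $1-\tau$. Hence, with probability tending to one, the equilibrium $0$ is unstable for every $\alpha>0$.

The last example shows that some restriction on the scale numbers is necessary.

*Example 3* Let $\Omega=\mathbb R^n$ and $\sigma(1+\tau)<\gamma<\bar\gamma<\sigma\sqrt{2(1+\tau)}$. Choose a smooth curve $K(s)$, $s\in\mathbb R$, of skew-symmetric matrices with $\|K\|_{\rm op}\le3\sigma$ and $\|K'\|_{\rm op}\le\bar\gamma-\gamma$. Arrange that, as $s\to-\infty$, $K'(s)\to0$ and $K(s)$ accumulates at every skew-symmetric matrix of operator norm at most $3\sigma$. The operator
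$$F_0(x)=\bar\gamma x+K(\log\|x\|)\,x,\qquad F_0(0)=0,$$
is strongly monotone with modulus $\gamma$ and Lipschitz continuous with modulus $2\bar\gamma+3\sigma$.

If $\|W\|_{\rm op}\le3$, some sequence of rescalings $F(rx)/r$ converges locally uniformly to $\bar\gamma x-\sigma(W+W^T)x/2$. Estimate (4) is invariant under these rescalings, so it would pass to the limiting linear system. That system is unstable with probability tending to one. Hence the equilibrium $0$ is not globally exponentially stable, for any $\alpha$.

## 5 Conclusion

For variational inequalities with elliptic Gaussian interactions, the projected dynamical system remains globally exponentially stable, with high probability, beyond the loss of pseudomonotonicity and up to the threshold $\sigma(1+\tau)=\gamma$. We proved this for step sizes satisfying (3) and for data with subexponentially many scales. This answers the question raised in [10] for these problems.

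The threshold is optimal over the class, but a particular feasible set may allow a larger one, as the cavity computations of [5] suggest for the orthant. We have not determined such thresholds. We also leave open whether the condition on $P_\Omega$ can be dropped when $F_0$ is affine, and whether the theorem extends to non-Gaussian entries.
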